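\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\per}{P_\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Proof of the Gaussian Double-Bubble Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Milman and Neeman: among partitions of $\R^n$, $n \geq 2$, into three cells of given positive Gaussian measures, the Gaussian perimeter is minimized by tripod clusters and, up to null sets, by nothing else. We treat the weights of the three interfaces as variables, as in Lawlor's method of unification, and compare a cluster with a random translate of a slightly dilated copy of itself. Minimality and uniqueness then follow from one sum of squares. The proof relies on the classical Gaussian isoperimetric inequality and on basic properties of sets of finite perimeter. It needs no existence or regularity theory for minimizers, and no gradient estimate along the heat flow.
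\end{abstract}

\section{Introduction}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, with density $\varphi_n(x) = (2\pi)^{-n/2} e^{-|x|^2/2}$, and write $\gamma^{n-1} := \varphi_n \calH^{n-1}$ for Gaussian surface area. A Borel set $U \subset \R^n$ has Gaussian perimeter
\[
\per(U) := \sup \Big\{ \int_U (\dv X - \inr{x}{X}) \, d\gamma \; : \; X \in C_c^\infty(\R^n;\R^n),\ |X| \leq 1 \Big\} .
\]
By the theorem of Sudakov--Tsirelson \cite{ST} and Borell \cite{Borell}, no set has smaller perimeter than a half-space of the same measure:
\begin{equation} \label{eq:single}
\per(U) \geq J(\gamma(U)), \qquad J := \varphi_1 \circ \Phi^{-1} .
\end{equation}
Here $\Phi$ is the standard normal distribution function. The function $J$ is continuous on $[0,1]$, with $J(0)=0$ and $J(t) = J(1-t)$.

This paper concerns the same question for three sets. By a \emph{cluster} we mean a triple $\Omega = (\Omega_1,\Omega_2,\Omega_3)$ of disjoint Borel sets, its \emph{cells}, which cover $\R^n$ up to a null set, and each of which has positive measure and finite Gaussian perimeter. Its measure and perimeter are
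\[
\gamma(\Omega) := (\gamma(\Omega_i))_{i=1}^3 \in \interior \Delta, \qquad \per(\Omega) := \frac12 \sum_{i=1}^3 \per(\Omega_i),
\]
where $\Delta := \{ v \in [0,1]^3 : \sum_i v_i = 1\}$ and $\interior \Delta$ is its relative interior. A \emph{tripod cluster} consists of the Voronoi cells of the vertices of an equilateral triangle, that is, of three $120^\circ$ wedges around a common $(n-2)$-dimensional edge. We give a new proof of the two main results of Milman and Neeman \cite{MN18}.

\begin{theorem}[Gaussian Double-Bubble Theorem] \label{thm:main}
Let $n \geq 2$ and $v \in \interior \Delta$. Tripod clusters of measure $v$ exist, and they minimize $\per$ among all clusters in $\R^n$ of measure $v$.
\end{theorem}

\begin{theorem}[Uniqueness of Minimizers] \label{thm:unique}
Let $n \geq 2$ and $v \in \interior \Delta$. Any cluster which minimizes $\per$ among clusters in $\R^n$ of measure $v$ agrees with a tripod cluster up to null sets.
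\end{theorem}

\subsection{Previously Known and Related Results}

\begin{itemize}
\item Corneli et al.\ \cite{Corneli} obtained Theorem \ref{thm:main} for nearly equal measures. The proof of the general case in \cite{MN18} takes a minimizing cluster, invokes Almgren's regularity theorem, and develops first and second variations along vector fields without compact support. It then derives a matrix-valued differential inequality for the isoperimetric profile, with a separate argument for one-dimensional minimizers. Milman and Neeman extended their theorems to at most $n+1$ cells in \cite{MN22}; see also Heilman \cite{Heilman}.

\item Wang \cite{Wang} and Xu \cite{Xu} recently proved the spherical and Euclidean multi-bubble conjectures. Their main step is a sharp bound on the first moments of a partition, deduced from the concavity of a transport functional in a Gram matrix.

\item Lu, Wang, Wang, Xia and Zhang \cite{LWWXZ} extended the Gaussian theorem to any number of cells on weighted manifolds with a positive lower bound on the Bakry--\'Emery curvature. Their proof already avoids existence and regularity of minimizers. It rests on a parabolic Schwarz lemma, proved by a Bochner computation, a positivity estimate and a maximum principle. The perimeter is recovered from the heat flow at small times, and the equality case requires a splitting argument.

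\item Lawlor \cite{Lawlor} proved the Euclidean double-bubble theorem with weighted interfaces. His method of \emph{unification} considers all volumes and all weights in a single extremal problem. A Gaussian double-bubble theorem with unequal weights appears in the work of Qin \cite[Theorem 5.8]{Qin}.
\end{itemize}

The results of \cite{MN22,LWWXZ} are more general than ours, which is limited to three cells. In that case we can do without the main technical step of each approach: we use neither regularity theory nor the sharp moment bound and Schwarz lemma.

\subsection{Outline of Proof}

Let $A_{ij}$ be the Gaussian area of the interface between $\Omega_i$ and $\Omega_j$. We weight the interfaces by the side lengths $\sigma = (\sigma_{12},\sigma_{13},\sigma_{23})$ of a non-degenerate triangle, and set $P_\sigma(\Omega) := \sum_{i<j} \sigma_{ij} A_{ij}$. The model cluster for these weights consists of three wedges whose faces are perpendicular to the sides of the triangle. Write $A^m_{ij}$ for its interface areas and $I_m(\sigma,v)$ for its weighted perimeter when its measure is $v$. We must show that no cluster does better than the model, namely that
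\[
\delta := \sup \Big\{ I_m(\sigma,\gamma(\Omega)) - P_\sigma(\Omega) \; : \; \Omega \text{ is a cluster},\ \textstyle\sum_{i<j} \sigma_{ij} = 3 \Big\}
\]
is zero. If $\delta>0$, then \eqref{eq:single} keeps near-maximizers away from flat triangles and from empty cells. Suppose, for this sketch only, that the supremum is attained. Varying $\sigma$ shows that \emph{each} interface is smaller than its model counterpart:
\[
A^m_{ij} - A_{ij} = \delta/3 .
\]
Replacing $\Omega$ by $(\Omega - \eps Z)/\sqrt{1-\eps^2}$, where $Z$ is a standard Gaussian vector and $\eps \to 0$, shows that
\[
\sum_{i<j} \sigma_{ij} \Big[ A_{ij} (1-\rho_{ij})^2 + (A^m_{ij} - A_{ij}) \rho_{ij}^2 \Big] \leq 0
\]
for certain numbers $\rho_{ij}$ computed from the first moments of the cells. Together these force $\delta = 0$. For a minimizing cluster they also give $\rho_{ij}=1$, which identifies it as a model cluster. Only finitely many numbers attached to $\Omega$ appear in the two displays, so a maximizing sequence will serve in place of a maximizer.

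Most ingredients have earlier sources. Varying the weights in order to compare the interfaces one by one is Lawlor's idea \cite{Lawlor}. From \cite{MN18} we take the formula for the Hessian of $I_m$ (found there for equal weights) and the plan of testing an extremal cluster by translations; see \cite{MR,BBJ} for the latter with two cells. Our sum of squares plays the role of the matrix Cauchy--Schwarz inequality in \cite{MN18}. The description of the model by convex duality is standard in semi-discrete optimal transport \cite{AHA} and is used in \cite{Wang,Xu}. Our averaging is one short step of the Ornstein--Uhlenbeck semigroup, whose use in isoperimetry is classical \cite{BL}, and it parallels the comparison along M\"obius orbits in \cite{Wang,Xu}. Our contribution is to observe that Lawlor's device and this averaging are together sufficient.

\medskip

Section \ref{sec:model} describes the model clusters, and Section \ref{sec:prelim} collects what we need about general ones. The sum-of-squares inequality is proved in Section \ref{sec:ineq}. Theorems \ref{thm:main} and \ref{thm:unique} are deduced in Sections \ref{sec:proof} and \ref{sec:unique}, and Section \ref{sec:conclude} comments on the scope of the argument.

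Throughout, $n \geq 2$, the labels $i,j,k \in \{1,2,3\}$ are distinct, and $E := \{ y \in \R^3 : \sum_i y_i = 0\}$. A triple $b = (b_1,b_2,b_3)$ of vectors in $\R^n$ is identified with the $3 \times n$ matrix having these rows, and $\inr{b}{b'} := \sum_i \inr{b_i}{b'_i}$. The \emph{moment matrix} $M(\Omega)$ has rows $M_i(\Omega) := \int_{\Omega_i} x \, d\gamma$. These sum to zero, so the columns of $M(\Omega)$ lie in $E$.

\section{Model Clusters} \label{sec:model}

Let $a = (a_1,a_2,a_3)$ be a non-degenerate triangle in $\R^n$. Its side lengths $\sigma_{ij} = |a_i - a_j|$ range over the open subset of $\R^3$ defined by the strict triangle inequalities. For $\lambda \in \R^3$, define the \emph{model cluster} $\Omega^m = \Omega^m(a,\lambda)$ by
\[
\Omega^m_i := \{ \ell_i > \max(\ell_j,\ell_k) \}, \qquad \ell_i(x) := \inr{a_i}{x} + \lambda_i .
\]
Adding a constant to all the $\lambda_i$ does not change it. Its cells are wedges around the $(n-2)$-dimensional plane $\{\ell_1=\ell_2=\ell_3\}$, and the model clusters with $\sigma = (1,1,1)$ are exactly the tripod clusters.

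The cells $\Omega^m_i$ and $\Omega^m_j$ meet along the half-hyperplane $\{\ell_i = \ell_j > \ell_k\}$. We denote its Gaussian area by $A^m_{ij} > 0$. Its unit normal pointing into $\Omega^m_j$ is $(a_j - a_i)/\sigma_{ij}$. Since $\nabla \varphi_n = -x \varphi_n$, the divergence theorem on the three wedges gives, for every triple $b$,
\begin{equation} \label{eq:model-moments}
\inr{b}{M(\Omega^m)} = \sum_{i<j} A^m_{ij} \, \frac{\inr{b_j - b_i}{a_j - a_i}}{\sigma_{ij}} .
\end{equation}

\begin{proposition} \label{prop:model}
For each non-degenerate triangle $a$ and each $v \in \interior \Delta$, there is a unique $\lambda \in E$ with $\gamma(\Omega^m(a,\lambda)) = v$. The weighted perimeter of this cluster,
\[
I_m(\sigma,v) := \sum_{i<j} \sigma_{ij} A^m_{ij} ,
\]
depends only on $(\sigma,v)$ and is a $C^\infty$ function of these variables. Moreover,
\begin{equation} \label{eq:derivatives}
\frac{\partial I_m}{\partial \sigma_{ij}} = A^m_{ij} \quad \text{and} \quad \nabla_v^2 I_m = -L^{-1}, \quad \text{where} \quad L := \sum_{i<j} \frac{A^m_{ij}}{\sigma_{ij}} (e_i - e_j)(e_i - e_j)^T .
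\end{equation}
Here $L$ is positive-definite on $E$, and the Hessian and the inverse are taken on $E$.
\end{proposition}

\begin{proof}
Consider
\[
F := \int \max_i \ell_i \, d\gamma = \lambda_3 + \int \max(\ell_1 - \ell_3, \ell_2 - \ell_3, 0) \, d\gamma .
\]
Under $\gamma$, the pair $(\ell_1 - \ell_3,\ell_2 - \ell_3)$ is Gaussian. Its mean is linear in $\lambda$. Its covariance is the Gram matrix of $a_1 - a_3$ and $a_2 - a_3$, which is non-singular and polynomial in $\sigma$. Writing $F$ as an integral against the density of this pair, we see that $F$ is a $C^\infty$ function of $(\sigma,\lambda)$ alone.

Now move $(a,\lambda)$ with velocity $(\dot a,\dot\lambda)$. Ties between the $\ell_i$ occur on a null set, so dominated convergence and \eqref{eq:model-moments} give
\[
\dot F = \inr{\dot a}{M(\Omega^m)} + \inr{\dot\lambda}{\gamma(\Omega^m)} = \sum_{i<j} A^m_{ij} \dot\sigma_{ij} + \inr{\dot\lambda}{\gamma(\Omega^m)} .
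\]
As the vertices may be chosen to depend smoothly on the side lengths, this shows that $\partial F/\partial \sigma_{ij} = A^m_{ij}$ and $\nabla_\lambda F = \gamma(\Omega^m)$. Increasing $\lambda_j$ pushes one face of the wedge $\Omega^m_i$ inwards at speed $1/\sigma_{ij}$, so $\partial \gamma(\Omega^m_i) / \partial \lambda_j = -A^m_{ij}/\sigma_{ij}$. The three measures sum to $1$, and hence $\nabla^2_\lambda F = L$. This matrix is positive-definite on $E$ because all $A^m_{ij}$ are positive.

The function $\lambda \mapsto F(\sigma,\lambda) - \inr{\lambda}{v}$ is thus strictly convex on $E$. Since $F \geq \max_j \lambda_j$, it is at least $\sum_i v_i (\max_j \lambda_j - \lambda_i)$, which tends to infinity as $|\lambda| \to \infty$ in $E$. It therefore has a unique critical point $\lambda(\sigma,v) \in E$, and the equation for a critical point is $\gamma(\Omega^m) = v$. By the implicit function theorem, $\lambda(\sigma,v)$ is smooth and $D_v \lambda = L^{-1}$. At $\lambda = \lambda(\sigma,v)$, identity \eqref{eq:model-moments} gives
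\begin{equation} \label{eq:dual}
F(\sigma,\lambda) - \inr{\lambda}{v} = \inr{a}{M(\Omega^m)} = \sum_{i<j} \sigma_{ij} A^m_{ij} = I_m .
\end{equation}
So $I_m$ is a smooth function of $(\sigma,v)$. Differentiating the left-hand side and using that $\lambda$ is critical, we get $\partial I_m/\partial \sigma_{ij} = A^m_{ij}$ and $\nabla_v I_m = -\lambda$, and \eqref{eq:derivatives} follows.
\end{proof}

In view of \eqref{eq:derivatives}, we regard $A^m_{ij}$ and $L$ as smooth functions of $(\sigma,v)$. The next lemma recognizes a model cluster from its moments.

\begin{lemma} \label{lem:recognize}
Let $a$ be a non-degenerate triangle with side lengths $\sigma$, and let $\Omega$ be a cluster of measure $v$. If $\inr{a}{M(\Omega)} = I_m(\sigma,v)$, then $\Omega = \Omega^m(a,\lambda(\sigma,v))$ up to null sets.
\end{lemma}

\begin{proof}
Take $\lambda = \lambda(\sigma,v)$. By \eqref{eq:dual},
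\[
\sum_i \int_{\Omega_i} \big( \max(\ell_1,\ell_2,\ell_3) - \ell_i \big) \, d\gamma = F(\sigma,\lambda) - \inr{\lambda}{v} - \inr{a}{M(\Omega)} = 0 .
\]
Hence $\Omega_i \subset \Omega^m_i$ up to a null set, and both sets have measure $v_i$.
\end{proof}

\section{Definitions and Preliminaries} \label{sec:prelim}

\subsection{Interfaces and Moments}

We use two standard facts about sets of finite perimeter, neither of which involves minimality. First, a set of finite Gaussian perimeter has locally finite perimeter. Any set $U$ of locally finite perimeter has a reduced boundary $\partial^* U$ with outer unit normal $\n_U$, for which $\per(U) = \gamma^{n-1}(\partial^* U)$ and
\begin{equation} \label{eq:GG}
\int_U (\dv X - \inr{x}{X}) \, d\gamma = \int_{\partial^* U} \inr{X}{\n_U} \, d\gamma^{n-1} \qquad \forall X \in C_c^\infty(\R^n;\R^n) .
\end{equation}
This is the Gauss--Green formula \cite[Theorem 15.9]{Maggi} applied to $\varphi_n X$. Second, for a cluster $\Omega$ let $\Sigma_{ij} := \partial^* \Omega_i \cap \partial^* \Omega_j$. Up to $\calH^{n-1}$-null sets, $\partial^* \Omega_i$ is the disjoint union of $\Sigma_{ij}$ and $\Sigma_{ik}$, and $\n_{\Omega_i} = -\n_{\Omega_j}$ on $\Sigma_{ij}$ \cite[Chapter 29]{Maggi}. Setting $A_{ij} = A_{ij}(\Omega) := \gamma^{n-1}(\Sigma_{ij})$, we thus have $\per(\Omega_i) = A_{ij} + A_{ik}$ and $\per(\Omega) = \sum_{i<j} A_{ij}$.

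Apply \eqref{eq:GG} to $X(x) = \eta(x/R) w$, where $w \in \R^n$ and $\eta \in C_c^\infty$ equals $1$ near the origin. Letting $R \to \infty$ gives $M_i(\Omega) = -\int_{\partial^* \Omega_i} \n_{\Omega_i} \, d\gamma^{n-1}$. Consequently, for every triple $b$,
\begin{equation} \label{eq:calibration}
\inr{b}{M(\Omega)} = \sum_{i<j} \int_{\Sigma_{ij}} \inr{b_j - b_i}{\n_{\Omega_i}} \, d\gamma^{n-1} \leq \sum_{i<j} |b_i - b_j| \, A_{ij} .
\end{equation}
This is the paired calibration estimate of Lawlor and Morgan \cite{LM}, with the Gaussian weight.

\subsection{The Gain over the Model}

Let $\D$ be the set of side lengths of non-degenerate triangles with $\sum_{i<j} \sigma_{ij} = 3$. Equivalently, $\sigma \in \D$ when
\[
\sigma_{ij} = r_i + r_j \quad \text{with} \quad r_1,r_2,r_3 > 0, \quad r_1+r_2+r_3 = 3/2 .
\]
For $\sigma \in \D$ and a cluster $\Omega$, define the weighted perimeter and the \emph{gain} by
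\[
P_\sigma(\Omega) := \sum_{i<j} \sigma_{ij} A_{ij} = \sum_i r_i \per(\Omega_i), \qquad G(\sigma,\Omega) := I_m(\sigma,\gamma(\Omega)) - P_\sigma(\Omega) .
\]
Let $\delta$ be the supremum of $G$ over all such pairs. Model clusters have zero gain, so $\delta \geq 0$.

\begin{lemma} \label{lem:compact}
We have $\delta < \infty$. For every $c > 0$, the pairs $(\sigma,\gamma(\Omega))$ with $G(\sigma,\Omega) \geq c$ lie in a compact subset of $\D \times \interior \Delta$.
\end{lemma}

\begin{proof}
For a unit vector $\theta$, the integral $\int_U \inr{x}{\theta} \, d\gamma$ is largest, among sets of a given measure, when $U$ is a half-space $\{\inr{x}{\theta} > t\}$. Hence $|\int_U x \, d\gamma| \leq J(\gamma(U))$. Put $v = \gamma(\Omega)$. By \eqref{eq:dual}, and since the three moments sum to zero,
\begin{align*}
I_m(\sigma,v) &= \inr{a_i - a_j}{M_i(\Omega^m)} + \inr{a_k - a_j}{M_k(\Omega^m)} \\
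&\leq (r_i + r_j) J(v_i) + (r_k + r_j) J(v_k) .
\end{align*}
On the other hand, $P_\sigma(\Omega) \geq r_i J(v_i) + r_j J(v_j) + r_k J(v_k)$ by \eqref{eq:single}. Subtracting,
\[
G(\sigma,\Omega) \leq g(\sigma,v) := \min_{j} \; r_j \big( J(v_i) + J(v_k) - J(v_j) \big) .
\]
The function $g$ is continuous on the compact set $\overline{\D} \times \Delta$, so $\delta<\infty$. At a point of this set outside $\D \times \interior \Delta$, either some $r_j$ is zero, or some $v_k$ is zero and then $J(v_i) = J(v_j)$. In both cases $g \leq 0$. So $\{g \geq c\}$ is a compact subset of $\D \times \interior \Delta$.
\end{proof}

\section{The Main Inequality} \label{sec:ineq}

Given $\sigma \in \D$ and a cluster $\Omega$, write $v = \gamma(\Omega)$ and $M = M(\Omega)$, and evaluate $A^m_{ij}$ and $L$ at $(\sigma,v)$. Define
\begin{equation} \label{eq:rho}
b := L^{-1} M, \qquad \rho_{ij} := \frac{|b_i - b_j|}{\sigma_{ij}} .
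\end{equation}
To see what $b$ means, note that \eqref{eq:model-moments} says $M(\Omega^m) = La$. For a model cluster, $b$ is therefore a translate of the generating triangle, and $\rho_{ij} = 1$. For any cluster, the definition of $L$ gives
\begin{equation} \label{eq:bM}
\inr{b}{M} = \inr{b}{Lb} = \sum_{i<j} \sigma_{ij} A^m_{ij} \rho_{ij}^2 .
\end{equation}

\begin{proposition} \label{prop:main}
Let $K \subset \D \times \interior \Delta$ be compact. There is a constant $C = C(K,n)$ such that, whenever $(\sigma,\gamma(\Omega)) \in K$ and $0 < \eps < 1$,
\begin{equation} \label{eq:main}
\sum_{i<j} \sigma_{ij} \Big[ A_{ij} (1-\rho_{ij})^2 + (A^m_{ij} - A_{ij}) \rho_{ij}^2 \Big] \leq \frac{2 (\delta - G(\sigma,\Omega))}{\eps^2} + C \eps .
\end{equation}
\end{proposition}

\begin{proof}
Below, $C$ denotes constants depending only on $K$ and $n$. Let $s := \sqrt{1-\eps^2}$, let $Z$ have law $\gamma$, and consider the random partition
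\[
\Omega^Z_i := (\Omega_i - \eps Z)/s .
\]
We estimate its expected gain, which cannot exceed $\delta$.

\smallskip
\emph{Perimeter.} Reduced boundaries commute with translations and dilations, so
\[
\per(\Omega^Z_i) = s \int_{\partial^* \Omega_i} s^{-n} \varphi_n\Big( \frac{x - \eps Z}{s} \Big) \, d\calH^{n-1}(x) .
\]
The expectation of the integrand is the density at $x$ of $\eps Z + s Z'$, where $Z'$ is an independent copy of $Z$, and this density is $\varphi_n(x)$. By Tonelli's theorem, $\E \per(\Omega^Z_i) = s \per(\Omega_i)$. In particular $\Omega^Z$ is almost surely a cluster, and
\begin{equation} \label{eq:avg-per}
\E P_\sigma(\Omega^Z) = s P_\sigma(\Omega) \leq (1 - \eps^2/2) P_\sigma(\Omega) .
\end{equation}

\smallskip
\emph{Measure.} Let $f := (1_{\Omega_1},1_{\Omega_2},1_{\Omega_3})$, and let $f = \sum_{p \geq 0} f_p$ be its orthogonal expansion in $L^2(\gamma;\R^3)$ into Hermite components of degree $p$. Then $f_0 = v$, $f_1(x) = Mx$ and $\sum_p \|f_p\|_2^2 = 1$. In particular, $M$ has Hilbert--Schmidt norm at most $1$. By Mehler's formula \cite[Section 2.7]{BGL},
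\[
\gamma(\Omega^Z) = \int f(\eps Z + s x) \, d\gamma(x) = \sum_{p \geq 0} \eps^p f_p(Z) .
\]
Thus $Y := \gamma(\Omega^Z) - v$ equals $\eps M Z + R$, where $R$ has mean zero, is uncorrelated with $Z$, and satisfies $\E |R|^2 \leq \eps^4$. We have both $|Y| \leq 2 \max(\eps |Z|, |R|)$ and $|Y| \leq 2$, so $|Y|^3 \leq 8 \eps^3 |Z|^3 + 8 |R|^2$. Since $\E \inr{L^{-1} M Z}{M Z} = \inr{b}{M}$, we obtain
\begin{equation} \label{eq:Y}
\E Y = 0, \qquad \E \inr{L^{-1} Y}{Y} \leq \eps^2 \inr{b}{M} + C \eps^4, \qquad \E |Y|^3 \leq C \eps^3 .
\end{equation}
Next, whenever $(\sigma,v) \in K$ and $v + y \in \interior \Delta$,
\[
I_m(\sigma,v+y) \geq I_m(\sigma,v) + \inr{\nabla_v I_m(\sigma,v)}{y} - \tfrac12 \inr{L^{-1} y}{y} - C |y|^3 .
\]
For $|y|$ below a threshold depending on $K$, this is Taylor's theorem together with \eqref{eq:derivatives}. For the remaining $y$ it holds because $I_m \geq 0$, while the right-hand side is negative once $C$ is large. Taking $y = Y$ and using \eqref{eq:Y},
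\begin{equation} \label{eq:avg-I}
\E I_m(\sigma,\gamma(\Omega^Z)) \geq I_m(\sigma,v) - \frac{\eps^2}{2} \inr{b}{M} - C \eps^3 .
\end{equation}

\smallskip
\emph{Completing the square.} Subtracting \eqref{eq:avg-per} from \eqref{eq:avg-I} gives
\[
\delta \geq \E G(\sigma,\Omega^Z) \geq G(\sigma,\Omega) + \frac{\eps^2}{2} \big( P_\sigma(\Omega) - \inr{b}{M} \big) - C \eps^3 .
\]
Write $-\inr{b}{M} = -2\inr{b}{M} + \inr{b}{M}$, and apply \eqref{eq:calibration} to the first term and \eqref{eq:bM} to the second:
\[
P_\sigma(\Omega) - \inr{b}{M} \geq \sum_{i<j} \sigma_{ij} \big[ A_{ij} - 2 A_{ij} \rho_{ij} + A^m_{ij} \rho_{ij}^2 \big] .
\]
The last sum is the left-hand side of \eqref{eq:main}.
\end{proof}

\section{Proof of the Double-Bubble Theorem} \label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:model}, tripod clusters of measure $v$ exist, and all of them have perimeter $I_m((1,1,1),v)$. As $P_{(1,1,1)} = \per$, it suffices to show that $\delta = 0$.

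Suppose that $\delta > 0$, and choose pairs $(\sigma^p,\Omega^p)$ with $\delta/2 \leq G(\sigma^p,\Omega^p) \to \delta$. By Lemma \ref{lem:compact}, the points $(\sigma^p,\gamma(\Omega^p))$ lie in a compact set $K \subset \D \times \interior \Delta$. The areas $A_{ij}(\Omega^p)$ are bounded, because $P_{\sigma^p}(\Omega^p) \leq \max_K I_m$ and the weights are bounded away from zero on $K$. The matrices $M(\Omega^p)$ are bounded as well. Passing to a subsequence, we may assume that
\[
(\sigma^p,\gamma(\Omega^p)) \to (\sigma,u) \in K, \qquad A_{ij}(\Omega^p) \to A_{ij}, \qquad M(\Omega^p) \to M .
\]
We do not need the clusters themselves to converge. By continuity, the model areas converge to $A^m_{ij} = A^m_{ij}(\sigma,u)$, and the ratios in \eqref{eq:rho} converge to some numbers $\rho_{ij}$.

For every $\tau \in \D$ we have $G(\tau,\Omega^p) \leq \delta$, and so in the limit
\[
I_m(\tau,u) - \sum_{i<j} \tau_{ij} A_{ij} \leq \delta ,
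\]
with equality at $\tau = \sigma$. The set $\D$ is relatively open in the plane $\sum_{i<j} \tau_{ij} = 3$, so the three partial derivatives of the left-hand side agree at $\sigma$. By \eqref{eq:derivatives} they are $A^m_{ij} - A_{ij}$. Since $\sum_{i<j} \sigma_{ij} (A^m_{ij} - A_{ij}) = \delta$, we conclude that
\begin{equation} \label{eq:areas}
A^m_{ij} - A_{ij} = \delta/3 \qquad \text{for all } i<j .
\end{equation}

Now apply Proposition \ref{prop:main} to $(\sigma^p,\Omega^p)$. Letting first $p \to \infty$ and then $\eps \to 0$,
\begin{equation} \label{eq:squares}
\sum_{i<j} \sigma_{ij} \Big[ A_{ij} (1-\rho_{ij})^2 + \frac{\delta}{3} \rho_{ij}^2 \Big] \leq 0 .
\end{equation}
As $\delta > 0$, every $\rho_{ij}$ vanishes, and therefore so does every $A_{ij}$. But \eqref{eq:single} gives $A_{12} + A_{13} = \lim_p \per(\Omega^p_1) \geq J(u_1) > 0$, a contradiction.
\end{proof}

\section{Uniqueness of Minimizers} \label{sec:unique}

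\begin{proof}[Proof of Theorem \ref{thm:unique}]
Let $\Omega$ be a minimizer of measure $v$ and let $\sigma = (1,1,1)$, so that $G(\sigma,\Omega) = 0 = \delta$. The derivation of \eqref{eq:areas} and \eqref{eq:squares} applies to the constant sequence $(\sigma,\Omega)$, with $K = \{(\sigma,v)\}$. From \eqref{eq:areas} we get $A_{ij} = A^m_{ij} > 0$, and then \eqref{eq:squares} gives $\rho_{ij} = 1$ for all $i<j$. In other words, $b = L^{-1} M(\Omega)$ is a triangle in $\R^n$ with side lengths $\sigma$. By \eqref{eq:bM},
\[
\inr{b}{M(\Omega)} = \sum_{i<j} \sigma_{ij} A^m_{ij} = I_m(\sigma,v) .
\]
Lemma \ref{lem:recognize} now shows that, up to null sets, $\Omega$ is the tripod cluster $\Omega^m(b,\lambda(\sigma,v))$.
\end{proof}

\section{Concluding Remarks} \label{sec:conclude}

\subsection{Unequal weights}

The identity $\delta = 0$ and the argument of Section \ref{sec:unique} hold for every $\sigma \in \D$. After scaling, we obtain the following for any weights obeying the strict triangle inequalities, any $n \geq 2$ and any $v \in \interior \Delta$. Up to null sets, the minimizers of $\sum_{i<j} \sigma_{ij} A_{ij}$ among clusters of measure $v$ are exactly the model clusters of measure $v$ generated by triangles with side lengths $\sigma$. We claim no novelty for this statement; compare \cite[Theorem 5.8]{Qin}.

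\subsection{More than three cells}

The restriction to three cells is essential in Lemma \ref{lem:compact}. A degenerate triangle lies on a line, and for such weights the problem reduces to \eqref{eq:single}. A degenerate simplex with four or more vertices need not lie on a line, so the argument given here does not prove the multi-bubble theorem of \cite{MN22}.

\end{document}
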